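# The number of stability regions of time-delay systems in the delay space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a retarded linear time-delay system (TDS) has finitely many stability regions when its $n$ delays range over all non-negative values. The delays enter the characteristic function through a fixed set of integer combinations, and genericity refers to the coefficients of this function. For systems of order at least six, the answer changes at six delays. If $n\le5$, the number of regions is finite for an open, dense, full-measure set of coefficients, whatever the combinations. For every $n\ge6$, there are combinations for which a nonempty open set of systems has infinitely many bounded stability regions. With seven delays and order at least eleven, this happens even when each delay occurs in a single term. The proofs combine a description of all large-delay limits with an analysis of the delays that maximize a stability margin.

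## 1. Introduction

A delay can destabilize a system, and a longer delay can stabilize it again. The stabilizing delays therefore form several regions in general, and a complete stability analysis has to account for all of them.

Turkulov, Rapaić and Malti (2021) recover a whole region from any one of its points by iterating Rouché's theorem. They name the computation of all regions in an $n$-dimensional space as a further goal. Their method needs one starting point per region and, in practice, a bounded search domain. This raises the question treated here: do finitely many starting points, in one bounded domain, reach all the regions of a typical system?

For one delay the answer is classical. Apart from degenerate cases there are finitely many stability switches (Cooke and van den Driessche, 1986; see Li, Niculescu and Çela, 2015, for commensurate delays). For two and three delays, the stability crossing set has been described by Hale and Huang (1993), Gu, Niculescu and Chen (2005), and Gu and Naghnaeian (2011). This set typically has infinitely many branches, so its description does not directly count the stable regions.

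Large delays have been studied from two other directions. Michiels and Niculescu (2007) characterize stability along rays and its dependence on rational relations between the delays. Ruschel and Yanchuk (2021) and Yanchuk, Wolfrum, Pereira and Turaev (2022) treat hierarchically large delays. Section 3 uses the equidistribution and rescaling ideas of these works, but allows the delays to tend to infinity in an arbitrary way. To the author's knowledge, neither generic finiteness for several delays nor its persistent failure has been established before.

The contributions are as follows. Firstly, a generic system with at most five delays and order at least six has finitely many stability regions (Theorem 5). For two delays, order at least two suffices. Secondly, five is optimal: from six delays on, for suitable delay combinations, infinitely many regions can persist under all small perturbations of the coefficients (Theorem 10). Thirdly, for every system considered, only finitely many regions reach a prescribed positive margin (Corollary 3).

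**Notations.** The imaginary unit is $i$, and $\mathbb C_+$ and $\overline{\mathbb C}_+$ are the open and closed right half-planes. The dot product is $\langle\cdot,\cdot\rangle$, and $e_1,\dots,e_n$ is the standard basis. A prime denotes differentiation in the Laplace variable. Ranks are taken over $\mathbb R$. The letters $C$ and $\gamma$ denote positive constants.

**Paper outline.** Section 2 defines the problem. Section 3 describes limits at large delays. Section 4 proves finiteness for at most five delays, and Section 5 constructs the systems with six or more. Section 6 discusses the scope of the results.

## 2. Problem definition

Consider the characteristic function
$$f(s,\tau)=s^m+\sum_{a\in\mathcal A}P_a(s)e^{-s\langle a,\tau\rangle},\qquad \tau\in\mathcal T=[0,\infty)^n, \tag{1}$$
where the $P_a$ are real polynomials of degree less than the order $m$. The following hypothesis is made throughout.

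**(H)** The set $\mathcal A\subset\mathbb N_0^n$ is finite, contains $0$ and spans $\mathbb R^n$.

The spanning condition says that $n$ is the true number of independent delays. The case $\mathcal A=\{0,e_1,\dots,e_n\}$ is called *additive*. For fixed $m$ and $\mathcal A$, a system is a point $P=(P_a)$ of $\mathcal P=\mathbb R^{m|\mathcal A|}$.

A point $\tau$ is *stable* if $f(\cdot,\tau)$ has no zeros in $\overline{\mathbb C}_+$. A *stability region* is a connected component of the set of stable points. The *margin* is
$$\mu_P(\tau)=\min_{\omega\in\mathbb R}|f(i\omega,\tau)|.$$
Two questions are considered.

- **(P1)** Is the number of stability regions finite?
- **(P2)** Is there a box $[0,R]^n$ that meets all of them?

For large $s\in\overline{\mathbb C}_+$, $|f|\ge|s|^m/2$, uniformly in $\tau\in\mathcal T$ and in bounded $P$. Hence $\mu_P$ is continuous. By Rouché's theorem, the stability regions are components of the relatively open set $\{\mu_P>0\}$.

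Within a box, $\{\mu_P=0\}$ is the projection of a compact semianalytic set. Its complement in the box is therefore bounded and subanalytic, and such sets have finitely many components (Bierstone and Milman, 1988). Thus only finitely many regions meet a box, and (P1) and (P2) are equivalent.

**Example 1.** The function $s^2+s+1+se^{-s\tau}$ is stable exactly when $\tau\notin\pi+2\pi\mathbb Z$, so it has infinitely many regions. This is due to the exact equality $\max_\omega|\omega/(1-\omega^2+i\omega)|=1$. Hence (P1) can have a positive answer only generically.

## 3. Stability at large delays

### 3.1 The limit function

Let $P^j\to P$ and $\tau^j\in\mathcal T$. Pass to a subsequence along which each $\langle k,\tau^j\rangle$, $k\in\mathbb Z^n$, either converges or tends to infinity in modulus. Let $\Gamma$ be the group of those $k$ for which it converges, and let $L=\Gamma^\perp$. Then $L$ is a rational subspace and $\Gamma=\mathbb Z^n\cap L^\perp$. Write
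$$\tau^j=\delta^j+h^j,\qquad \delta^j\in L^\perp,\quad h^j\in L,\quad \delta^j\to\bar\delta .$$
For $y$ in the complexification of $L$, define
$$G(s,y,\delta)=s^m+\sum_{a\in\mathcal A}P_a(s)e^{-s\langle a,\delta\rangle-\langle a,y\rangle},\qquad F(\omega,\theta,\delta)=G(i\omega,i\theta,\delta).$$
With the coefficients $P^j$, one has $f(s,\tau^j)=G(s,sh^j,\delta^j)$. Unless stated otherwise, $G$ and $F$ are evaluated at $P$ and $\bar\delta$. The symbol $\partial_w$ denotes differentiation in $y$ along $w\in L$. A pair $x=(\omega,\theta)\in\mathbb R\times L$ is called a *real point*, and $\theta$ is regarded as an element of the torus $L/(L\cap2\pi\mathbb Z^n)$.

**Lemma 2.** *(a) For each real point $(\omega,\theta)$ there are $\omega_j\to\omega$ such that $\omega_jh^j\to\theta$ in the torus.*

*(b) $\mu_{P^j}(\tau^j)\to\mu_*:=\min|F|$.*

*(c) If $\mu_*>0$, there is $\tau^\infty\in\mathcal T$ with $\mu_P(\tau^\infty)\ge\mu_*$ such that, for large $j$, $\mu_{P^j}>0$ on the segment from $\tau^j$ to $\tau^\infty$.*

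*Proof.* The nontrivial characters of the torus are given by $k\in\mathbb Z^n\setminus\Gamma$, and for these $|\langle k,h^j\rangle|\to\infty$. The mean of $e^{i\omega\langle k,h^j\rangle}$ over any fixed interval therefore tends to zero. Weyl's criterion and a diagonal choice give (a). Since only bounded frequencies matter, (b) follows.

If $e_\ell\in\Gamma$, then $h^j_\ell=0$ and $\bar\delta_\ell\ge0$. Otherwise $h^j_\ell\to+\infty$. So $\tau^\infty=\bar\delta+h^{j_0}$ lies in $\mathcal T$ for a large fixed $j_0$. Each point of the segment has the form $\delta+h$ with $h\in L$ and $|\delta-\bar\delta|\le|\delta^j-\bar\delta|$. The identity $f(i\omega,\delta+h)=F(\omega,\omega h,\delta)$ gives (c). ∎

**Corollary 3.** *For every system (1), the margin attains a maximum on each stability region. For every $\varepsilon>0$, only finitely many regions contain a point of margin at least $\varepsilon$.*

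*Proof.* Apply Lemma 2 with $P^j=P$, first to a maximizing sequence in one region. Then apply it to points of margin at least $\varepsilon$ in distinct regions: a subsequence would lie in the region of $\tau^\infty$, which is absurd. ∎

### 3.2 Limits of stable points

Assume now that $L\ne\{0\}$ and that $\tau^j$ is stable for $P^j$. The terms of $G$ are sorted by the speed at which their delays grow.

Put $\mathcal A_1=\mathcal A$. As long as $\mathcal A_k\not\subset\Gamma$, let $T_k^j=\max_{a\in\mathcal A_k}\langle a,h^j\rangle$, which tends to infinity. Along a subsequence, there is $u_k\in L$ with
$$\langle a,h^j\rangle/T^j_k\to\langle a,u_k\rangle\in[0,1],\qquad a\in\mathcal A_k .$$
Put $\mathcal A_{k+1}=\{a\in\mathcal A_k:\langle a,u_k\rangle=0\}$. The process ends with $\mathcal A_{p+1}=\mathcal A\cap\Gamma$ for some $p\ge1$.

A *sub-sum* of $G$ is the sum over a nonempty subset of $\mathcal A$, the term $s^m$ being attached to $a=0$. Let $G_k$ be the sub-sum over $\mathcal A_k$. Thus $G_1=G$, and $G_{p+1}=:Q_0(s,\delta)$ does not depend on $y$. Write $u=u_1$ and $T=T_1^j$. By (H), $h^j/T\to u$.

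**Lemma 4.** *Let $k\le p$, let $x=(\omega,\theta)$ be a real point, and put $\varphi(\zeta)=G_k(i\omega,i\theta+\zeta u_k)$.*

*(a) Either $\varphi$ has no zeros in $\mathbb C_+$, or $\varphi\equiv0$. In the latter case $G_{k+1}$ vanishes at $x$.*

*(b) If $\varphi(0)=0$ and $\varphi\not\equiv0$, every directional derivative of $G_k(i\omega,i\theta)$ in the real variables at $x$ belongs to $i\mathbb R\,\varphi'(0)$.*

*Proof.* Take $\omega_j$ from Lemma 2(a). For $a\notin\mathcal A_k$, $\langle a,h^j\rangle/T^j_k\to\infty$. Hence $f(i\omega_j+\zeta/T_k^j,\tau^j)\to\varphi(\zeta)$ locally uniformly in $\mathbb C_+$. Hurwitz's theorem gives the alternative in (a), and letting $\zeta\to+\infty$ gives the last claim.

For (b), let $\varphi(\zeta)=c\zeta^q+\cdots$ with $c\ne0$, and let $d\neq0$ be the derivative along a real direction. Moving $x$ by a small $t\in\mathbb R$ in that direction produces zeros asymptotic to the $q$ values of $(-dt/c)^{1/q}$. By (a), none of them lies in $\mathbb C_+$, for either sign of $t$. This forces $q=1$ and $d/c\in i\mathbb R$. ∎

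## 4. Finiteness with at most five delays

**Theorem 5.** *Assume (H), and let either $n\le5$ and $m\ge6$, or $n\le2$ and $m\ge2$. There is an open dense subset of $\mathcal P$, of full measure, in which every system has finitely many stability regions. Each point of this subset has a neighborhood for which a single box $[0,R]^n$ meets all stability regions of all its systems.*

The proof takes a point of maximal margin in each distant region and shows that its margin can still be increased.

### 4.1 Generic coefficients

**Lemma 6.** *Let $\Phi(x,P)$ be a real-analytic map from an open subset of $\mathbb R^N\times\mathcal P$ to $\mathbb R^q$. For almost every $P$,*
$$\Phi(x,P)=0\quad\Longrightarrow\quad \operatorname{range}D_P\Phi\subset\operatorname{range}D_x\Phi .$$

*Proof.* The zero set of $\Phi$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988). By Sard's theorem, almost every $P$ is a regular value of the projection of each of them to $\mathcal P$. Every $\dot P$ then lifts to a tangent vector $(\dot x,\dot P)$, and $D\Phi$ vanishes on this vector. ∎

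In the setting of Section 3.2, let $I=\{\ell:\tau^j_\ell\to0\}$ and
$$D=\{v\in L^\perp: v_\ell=0\text{ for }\ell\in I\}.$$
Then $\bar\delta\in D$. The variables $(\omega,\theta,\delta)\in\mathbb R\times L\times D$ number at most $n+1$.

Fix a basis of each rational subspace. Every map $\Phi$ used below is specified by $L$, $I$, basis vectors of $L$, subsets of $\mathcal A$ and an integer. There are countably many such maps. Call $P$ *generic* if Lemma 6 holds at $P$ for all of them, and if $\sum_{a\in\mathcal B}P_a(0)\ne0$ for all nonempty $\mathcal B\subset\mathcal A$. Almost every $P$ is generic.

At a generic $P$, a zero of $\Phi$ with $\operatorname{rank}D_P\Phi>\operatorname{rank}D_x\Phi$ is impossible. The ranks in $P$ are found by Hermite interpolation. If $m\ge6$ and $\omega>0$, the value and first two derivatives of each $P_a$ at $i\omega$ can be varied freely in $\mathbb C^3$. Its values at two distinct positive frequencies can also be varied freely. If $m\ge2$, its value at one such frequency can.

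### 4.2 Zeros of the limit function

A zero of $F$ is called *regular* if $\partial_uG\ne0$ there. By conjugate symmetry it suffices to consider $\omega\ge0$.

**Lemma 7.** *Let $P$ be generic, under the assumptions of Theorem 5 and Section 3.2. Then $F$ has no zeros with $\omega=0$. If it has a non-regular zero with $\omega>0$, then $L=\mathbb Ru$,*
$$G(s,\zeta u,\delta)=Q_0(s,\delta)+Q_1(s,\delta)e^{-\zeta}, \tag{2}$$
*and all such zeros have the same frequency $\omega_0$. At $s=i\omega_0$ and $\delta=\bar\delta$,*
$$Q_0=Q_1=0,\qquad |Q_1'|<|Q_0'|. \tag{3}$$

*Proof.* Let $\dot P$ be the variation $\dot P_a=-\langle a,u_k\rangle P_a$. It changes $G_k$ at the rate $\partial_{u_k}G_k$.

*Zero frequency.* Suppose $F(0,\theta)=0$. Since $Q_0(0)\ne0$, Lemma 4(a) gives a $k$ for which $G_k$ has a zero of finite order along $u_k$ at this point. Take $\Phi(\theta)=G_k(0,i\theta)$, which does not depend on $\delta$. By Lemma 4(b), the range of $D_\theta\Phi$ lies in $i\mathbb R\,\partial_{u_k}G_k$. The range of $D_P\Phi$ contains both $\partial_{u_k}G_k$ and $1$. This contradicts Lemma 6.

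From now on $\omega>0$ and the zero is not regular. Either it has finite order at least two along $u$, or $G$ vanishes identically along $u$.

In the first case, Lemma 4(b) shows that $G'$ and all $\partial_wG$ vanish. In the second case, group the terms by their *rate* $\langle a,u\rangle$. Each of the resulting sub-sums vanishes, and there are at least two. Both cases give a map of rank four in $P$. This excludes them when $n\le2$, because there are at most three variables. Assume henceforth that $n\le5$ and $m\ge6$.

*Finite order.* If $\dim L\ge2$, take $\Phi=(G,G',\partial_{w_1}G,\partial_{w_2}G)$ for two basis vectors $w_1,w_2$. By (H) it has rank eight in $P$, while there are at most six variables.

If $\dim L=1$, let $w$ be the basis vector. There are at least three distinct rates, since otherwise all zeros of finite order are simple. If $\partial_w^2G=0$, the map $(G,\partial_wG,\partial_w^2G,G')$ has rank eight in $P$, by a Vandermonde determinant.

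If $\partial^2_wG\ne0$, replace $\omega$ by $\omega+t$. The two nearby zeros along $w$ are $t\lambda_\pm+o(t)$, where
$$\partial_w^2G\,\lambda^2+2i\,\partial_wG'\,\lambda-G''=0 .$$
Lemma 4(a), for both signs of $t$, shows that $\lambda_\pm$ are imaginary. Hence
$$\Phi=\big(G,\ \partial_wG,\ G',\ \operatorname{Im}(\partial_wG'/\partial^2_wG)\big)=0 .$$
The values of the $P_a$ control the first two entries. With those values fixed, their first derivatives control the last two. The rank is seven, again exceeding six.

*Identical vanishing.* The following observation is used three times.

$(*)$ Three disjoint sub-sums, each having a single rate, cannot vanish simultaneously.

Indeed, they form a map of rank six in $P$. Its differential in $(\omega,\theta,\delta)$ annihilates the direction $\dot\theta=u$, so it has rank at most $n\le5$.

By $(*)$ the only rates are $0$ and $1$, so $G(s,y+\zeta u)=R_0+R_1e^{-\zeta}$ with $R_0=G_2$. Lemma 4(a) gives $|R_1|\le|R_0|$ at real points where $R_0\ne0$. By continuity this holds at all real points.

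Suppose $p\ge2$. If $R_0$ vanished identically along $u_2$, it would split into two vanishing sub-sums, contrary to $(*)$. So Lemma 4(b) applies to $R_0$. It gives a basis vector $w$ and a number $t\in\mathbb R$ such that $XR_0=0$, where $X$ is the derivative along $(\dot\omega,\dot\theta)=(1,tw)$. Since $|R_1|\le|R_0|$, also $XR_1=0$. The map $(R_0,R_1,XR_0,XR_1)$ has rank eight in $P$. Including $t$, it has at most seven variables. This is impossible.

Thus $p=1$ and $R_0=Q_0$. At the frequency in question, $R_1$ vanishes for all $\theta$. So each sub-sum with a fixed restriction $a|_L$ vanishes. By $(*)$ there is only one nonzero restriction, and (H) gives $\dim L=1$. This proves (2) and $Q_0=Q_1=0$.

The remaining variables $(\omega,\delta)$ number at most five. Two distinct frequencies of this kind would give rank eight with at most six variables. The additional condition $Q_0'=0$ would give rank six. So $Q_0'\ne0$, and $|Q_1|\le|Q_0|$ implies $|Q_1'|\le|Q_0'|$. If equality held, $|Q_1/Q_0|$ would have a maximum on the axis at $\omega_0$, whence
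$$\Big(Q_0,\ Q_1,\ |Q_1'|^2-|Q_0'|^2,\ \operatorname{Im}\big(Q_1''/Q_1'-Q_0''/Q_0'\big)\Big)=0 .$$
This map also has rank six in $P$. Hence (3) holds. ∎

### 4.3 A first-order model

The following form of Hopf's lemma is needed. Suppose an entire function $g$ has no zeros in $\overline{\mathbb C}_+$ and tends to infinity there. Then
$$g'/g>0\quad\text{at every minimizer of }|g|\text{ on }i\mathbb R. \tag{4}$$
Indeed, such a point minimizes $|g|$ on $\overline{\mathbb C}_+$, so $g'/g$ is real and non-negative. If it were zero, $\log|g|$ would decrease in some direction pointing into $\mathbb C_+$.

**Lemma 8.** *Let $g(\sigma)=\sigma+b_0+(c\sigma+b_1)e^{-\sigma}$ have complex coefficients, $|c|<1$, and no zeros in $\overline{\mathbb C}_+$. Let $\sigma_\nu=i\omega_\nu$ be finitely many minimizers of $|g|$ on $i\mathbb R$, and let $\lambda_\nu>0$. Then the sums $\sum\lambda_\nu\overline{g(\sigma_\nu)}$ and $\sum\lambda_\nu\overline{g(\sigma_\nu)}e^{-\sigma_\nu}$ are not both zero.*

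*Proof.* An imaginary translation of $\sigma$ makes $c\ge0$. Write $z=e^{-\sigma}$, $\mu=|g(\sigma_\nu)|$ and $[\phi]=\sum\lambda_\nu\overline{g(\sigma_\nu)}\phi(\sigma_\nu)$. Suppose that $[1]=[z]=0$. At each $\sigma_\nu$, the number $q=g'/g$ is positive by (4), and
$$(1+q)g=\sigma+b_0+1+cz,\qquad qg=-c\sigma z+1+(c-b_1)z .$$
Put $M=\sum\lambda_\nu(1+q_\nu)$ and $M_0=\sum\lambda_\nu q_\nu$. Applying $[\cdot]$ gives $\mu^2M=[\sigma]$ and $\mu^2M_0=-c[\sigma z]$. In particular $c>0$.

Now conjugate the two identities, multiply by $z$, and apply $[\cdot]$:
$$\sum\lambda_\nu(1+q_\nu)\,\bar g_\nu^2z_\nu=\mu^2M_0/c,\qquad \sum\lambda_\nu q_\nu\,\bar g_\nu^2z_\nu=c\mu^2M .$$
The triangle inequality gives $M_0\le cM\le M_0$. Equality forces $\bar g_\nu^2z_\nu=\mu^2$ for every $\nu$. Thus $E(\omega)=e^{i\omega/2}g(i\omega)$ is real at each $\omega_\nu$, and $dE/d\omega=i(q+\frac12)E$ is imaginary there. Define
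$$H(\omega)=\frac{\operatorname{Re}E(\omega)}{1-c}=-t\sin\frac\omega2+(B-2)\cos\frac\omega2,$$
where $t=\omega-\operatorname{Im}(b_1-b_0)/(1-c)$ and $B=2+\operatorname{Re}(b_0+b_1)/(1-c)$. With $\mu_0=\mu/(1-c)$, the conditions obtained so far read
$$|H(\omega_\nu)|=\mu_0,\qquad B\sin\frac{\omega_\nu}2+t_\nu\cos\frac{\omega_\nu}2=0,\qquad \sum\lambda_\nu H(\omega_\nu)e^{i\omega_\nu/2}=0. \tag{5}$$

*Case $B\ne0$.* Put $\Delta_\nu=(B^2+t_\nu^2)^{1/2}$. Then $e^{i\omega_\nu/2}=\pm(B-it_\nu)/\Delta_\nu$, and
$$H(\omega_\nu)e^{i\omega_\nu/2}=(1-2B/\Delta_\nu^2)(B-it_\nu).$$
By the real part of the last equation in (5), the first factor takes both signs. Hence $B>0$, and $\Delta_\nu$ takes exactly the two values $\Delta_\pm$ defined by $\Delta_\pm-2B/\Delta_\pm=\pm\mu_0$. They satisfy $\Delta_+\Delta_-=2B$ and $\Delta_-\ge B$. So $\Delta_+\le2$, and all $|t_\nu|<2$.

The increasing function $\omega/2+\arctan(t/B)$ lies in $\pi\mathbb Z$ at each $\omega_\nu$. It varies by less than $2+\pi<2\pi$ on $|t|<2$. There are therefore exactly two distinct $\omega_\nu$. Their vectors $B-it_\nu$ are not parallel, contradicting (5).

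*Case $B=0$.* Each $\nu$ has $t_\nu=0$ or $\cos(\omega_\nu/2)=0$. The real part of $He^{i\omega/2}$ is negative in the first situation and zero in the second. By (5), all $\omega_\nu$ are odd multiples of $\pi$. Then $He^{i\omega/2}=-it_\nu$, so both $t_\nu=\mu_0$ and $t_\nu=-\mu_0$ occur.

At every odd multiple of $\pi$, $g=\operatorname{Re}(b_0-b_1)+i(1-c)t$. The real part is zero, because $E(\omega_\nu)$ is real. By minimality, no odd multiple of $\pi$ has $|t|<\mu_0$. Thus $\mu_0=\pi$ and $\omega-t\in2\pi\mathbb Z$. Consequently $|H|=t\sin(t/2)+2\cos(t/2)>0$ for $|t|\le\pi$.

On the other hand, $e^{-\sigma}\overline{g(-\bar\sigma)}/g(\sigma)$ is bounded and analytic in $\overline{\mathbb C}_+$. It equals $\bar E/E$ on the axis and tends to $-c$ as $\sigma\to+\infty$. By the Phragmén–Lindelöf principle its modulus is less than one in $\mathbb C_+$, so $\arg E$ is strictly monotone. Since $E$ is real at $t=\pm\pi$, $H$ must vanish in between. This is a contradiction. ∎

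### 4.4 Proof of Theorem 5

The set of $P$ that have a neighborhood and a box as in the theorem is open. It suffices to show that it contains every generic $P$.

Otherwise there are $P^j\to P$ and stability regions $U_j$ of $P^j$ that miss $[0,j]^n$. By Corollary 3, choose $\tau^j$ maximizing the margin on $U_j$. Apply Section 3 to this sequence. Then $L\neq\{0\}$. By Lemma 2(c), $\mu_*=0$, so the margins $\mu_j$ tend to zero. Subsequences are taken freely below, and the index $j$ is often omitted.

*Step 1: optimality.* Small displacements of $\tau^j$ in $D\oplus L$ stay in $U_j$. So zero lies in the convex hull of the gradients of $|f(i\omega,\cdot)|$ along $D\oplus L$, taken over the minimizing frequencies. If it did not, a separating direction would increase the margin.

By Carathéodory's theorem, there are $n+1$ minimizing frequencies $\omega_\nu\ge0$ and weights $\lambda_\nu\ge0$ of sum one such that
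$$\sum_\nu\operatorname{Re}\big(\kappa_\nu D_vf(i\omega_\nu,\tau^j)\big)=0\quad(v\in D\oplus L),\qquad \kappa_\nu=\lambda_\nu\frac{|f(i\omega_\nu)|}{f(i\omega_\nu)}. \tag{6}$$
Here $D_v$ is the derivative in the delays. The points $(\omega_\nu,\omega_\nu h^j)$ converge to zeros $x_\nu$ of $F$.

If $x_\nu$ is regular, then $f'/T\to\partial_uG(x_\nu)$. By (4), $f$ and $f'$ have the same argument. So for $v\in D$ the $\nu$-th term of (6) is
$$\lambda_\nu\Big(|\partial_uG|\operatorname{Re}\frac{D_vG}{\partial_uG}(x_\nu)+o(1)\Big). \tag{7}$$

*Step 2: all $x_\nu$ are regular.* Apply Lemma 6 to $\Phi=(F(x_\nu,\delta))_\nu$, with variables $(x_\nu)_\nu$ and $\delta\in D$, and to $\dot P_a=-\langle a,u\rangle P_a$. This gives $v\in D$ and vectors $\dot x_\nu$ with
$$D_vG+D_xF\,\dot x_\nu=\partial_uG\quad\text{at each }x_\nu .$$
By Lemma 4(b), $\operatorname{Re}(D_vG/\partial_uG)=1$ at each $x_\nu$. Then (7) contradicts (6).

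*Step 3: an estimate in the remaining case.* Let $N\ne\emptyset$ be the set of indices with $x_\nu$ non-regular. By Lemma 7, $f=Q_0+Q_1z$ with $z=e^{-sT}$. Here $Q_0,Q_1$ are taken at $(P^j,\delta^j)$, and
$$f'=Q_0'+Q_1'z-TQ_1z. \tag{8}$$
Use the direction $v+tTu$ in (6), with $v\in D$ and $t\in\mathbb R$. Since $TD_uf=-sTQ_1z$ and $\kappa_\nu f'$ is real, (8) yields
$$\sum_\nu\operatorname{Re}\kappa_\nu\big(\pi_0(\omega_\nu)+\pi_1(\omega_\nu)z_\nu\big)=0,\qquad \pi_k(\omega)=D_vQ_k(i\omega)-it\omega Q_k'(i\omega). \tag{9}$$
By Lemma 4(b), the regular terms of (9) are still given by (7) when $(v,t)$ is bounded.

Apply Lemma 6 to the map consisting of $Q_0(i\omega_0,\delta)$, $Q_1(i\omega_0,\delta)$ and the $F(x_\nu,\delta)$ with $\nu\notin N$. The variables are $\omega_0$, these $x_\nu$, and $\delta$. In the limit $j\to\infty$, this has two consequences.

- The linear map $(v,t)\mapsto(\pi_0(\omega_0),\pi_1(\omega_0))\in\mathbb C^2$ is onto.
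- Its kernel contains a pair $(v_0,t_0)$ with $\operatorname{Re}(D_{v_0}G/\partial_uG)=1$ at all regular $x_\nu$. To see this, use the same $\dot P$ as in Step 2, which leaves $Q_0=Q_1=0$ unchanged at $i\omega_0$.

For finite $j$, evaluate this linear map at one of the frequencies $\omega_\nu$, $\nu\in N$. It has a uniformly bounded right inverse, and its kernel contains pairs tending to $(v_0,t_0)$. The functions $\pi_k$ are uniformly Lipschitz near $\omega_0$. Insert in (9) first these pairs and then the right inverse. The result is
$$\sum_{\nu\notin N}\lambda_\nu+\Big|\sum_{\nu\in N}\kappa_\nu\Big|+\Big|\sum_{\nu\in N}\kappa_\nu z_\nu\Big|\le C\max_{\nu,\nu'\in N}|\omega_\nu-\omega_{\nu'}|\to0. \tag{10}$$

*Step 4: rescaling.* Let $d$ and $cd$ be the limits of $Q_0'(i\omega_0)$ and $Q_1'(i\omega_0)$, so that $|c|<1$. Let $\hat\omega$ be the imaginary part of the simple zero of $Q_0$ near $i\omega_0$. Put
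$$\rho=1/T+|Q_0(i\hat\omega)|+|Q_1(i\hat\omega)|\to0 .$$
Near $\omega_0$, $|f(i\omega)|\ge\gamma|\omega-\hat\omega|-C\rho$, while $\mu_j\le\rho$. Hence $\omega_\nu-\hat\omega=O(\rho)$ for $\nu\in N$. There are three cases.

**(i) $\rho T\to\infty$.** With $s=i\hat\omega+\rho\sigma$,
$$Q_0/(d\rho)\to\sigma+b_0,\qquad Q_1/(d\rho)\to c\sigma+b_1,$$
where $b_0$ is real and $(b_0,b_1)\ne0$. In $\mathbb C_+$, $f/(d\rho)\to\sigma+b_0$, so stability gives $b_0\ge0$.

Suppose $b_0=0$, and choose $\sigma\in i\mathbb R$ with $0<|\sigma|<|c\sigma+b_1|$. Then $f(s+\zeta/T)/(d\rho)$ tends to $\sigma+(c\sigma+b_1)e^{i\phi-\zeta}$ for some real $\phi$. This function has a zero in $\mathbb C_+$, contradicting stability. So $b_0>0$.

By (4) and (8), $f(i\omega_\nu)$ is a positive multiple of
$$f+f'/T=Q_0+O(1/T)=d\rho\,(\sigma_\nu+b_0+o(1)),$$
with $\sigma_\nu$ bounded and imaginary. Thus $\operatorname{Re}(d\kappa_\nu)\ge\gamma\lambda_\nu$ for $\nu\in N$, contradicting (10).

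In the other two cases $\rho T$ is bounded. Put $s=i\hat\omega+\sigma/T$, and absorb the limit of $e^{-i\hat\omega T}$ into the coefficients. Then
$$Tf/d\to g(\sigma)=\sigma+b_0+(c\sigma+b_1)e^{-\sigma},\qquad |c|<1,$$
locally uniformly in $\mathbb C$, and $g$ has no zeros in $\mathbb C_+$. The rescaled frequencies with $\nu\in N$ converge to minimizers of $|g|$ on the axis.

**(ii) This minimum is positive.** The limit of (10) contradicts Lemma 8.

**(iii) This minimum is zero.** Write $\tilde\phi(\sigma)=\overline{\phi(-\bar\sigma)}$, $A_0=\sigma+b_0$ and $A_1=c\sigma+b_1$. The identity
$$A_0\tilde A_0-A_1\tilde A_1=g\tilde A_0-A_1e^{-\sigma}\tilde g$$
has a polynomial of degree two on the left. So $g$ has at most two imaginary zeros, counted with multiplicity. Distinct ones have distinct values of $e^{-\sigma}$, since $1+ce^{-\sigma}\ne0$ on the axis.

Each minimizing frequency is at least a double zero of $f(s)f(-s)-\mu_j^2$. After rescaling, this function tends to $g\tilde g$. By Hurwitz's theorem, at most two distinct frequencies occur among the $\omega_\nu$, $\nu\in N$. Merge equal frequencies and add their weights.

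If there is only one, the right side of (10) is zero and the left side is one. If there are two, (10) gives $|z_1-z_2|\le C|\omega_1-\omega_2|$. But the preceding description of the zeros gives $|z_1-z_2|\ge\gamma T|\omega_1-\omega_2|$, and $T\to\infty$. This last contradiction proves the theorem. ∎

**Remark 9.** For the systems of Theorem 5, finitely many starting points in one box suffice to reach all stability regions. The regions themselves may be unbounded.

## 5. Infinitely many regions with six or more delays

**Theorem 10.** *In each of the following cases there is a nonempty open subset of $\mathcal P$ in which every system has infinitely many bounded stability regions:*

*(a) $n\ge6$ and $m\ge5$, for a suitable $\mathcal A$ satisfying (H);*

*(b) $n=7$ and $m\ge11$, for the additive set $\mathcal A=\{0,e_1,\dots,e_7\}$.*

With six delays, three sub-sums can vanish together in a persistent way, so $(*)$ fails. Rescaling near such a point gives a neutral equation with three terms. Its stable set can have a bounded component, which is then repeated along an infinite sequence of delays.

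### 5.1 A model with a stability island

For $c=(c_1,c_3)\in\mathbb C^2$ and $b=(b_0,b_1,b_3)\in\mathbb C^3$, put
$$g_{c,b}(\sigma)=\sigma+b_0+(c_1\sigma+b_1)e^{-\sigma}+(c_3\sigma+b_3)e^{-3\sigma}.$$

**Lemma 11.** *For every small $\eta>0$, there are an open neighborhood $\mathcal C\subset\mathbb C^2$ of $c^\eta=(\frac35e^{-\eta},-\frac3{10}e^{-3\eta})$ and a closed ellipsoid $\mathcal E\subset\mathbb C^3$ with center $b^*$ such that, for all $c\in\mathcal C$:*

- *$g_{c,b^*}$ has no zeros in $\overline{\mathbb C}_+$;*
- *$g_{c,b}$ has a zero in $\mathbb C_+$ whenever $b\in\partial\mathcal E$.*

The proof uses a dominant multiple root, as in the work on multiplicity-induced dominancy (Mazanti, Boussaada and Niculescu, 2021). The perturbation step is the usual computation of the tangent cone to the stable polynomials (Burke and Overton, 2001).

*Proof.* Consider
$$g_0(\sigma)=(60\sigma-116)+(36\sigma+135)e^{-\sigma}-(18\sigma+19)e^{-3\sigma}.$$
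Taylor expansion gives $g_0=\sigma^4W(\sigma)$, with $W$ entire and $W(\sigma)=\frac{33}2\big(1-\frac{73}{55}\sigma+\cdots\big)$.

*The function $W$ has no zeros in $\overline{\mathbb C}_+$.* For $0<\omega<2\pi$ one has $\omega\sin\omega<2(1-\cos\omega)$. Therefore
$$\operatorname{Re}\big(e^{i\omega}g_0(i\omega)\big)=(1-\cos\omega)(154+38\cos\omega)-\omega\sin\omega\,(60+36\cos\omega)>34(1-\cos\omega)^2 .$$
Hence $\operatorname{Re}(e^{i\omega}W(i\omega))>0$ on $[0,5]$. For $\omega\ge5$,
$$\big(|36i\omega+135|+|18i\omega+19|\big)^2\le\tfrac32|36i\omega+135|^2+3|18i\omega+19|^2<|60i\omega-116|^2,$$
since the last difference equals $684\omega^2-14964.5$. So $g_0/(60\sigma-116)$ has positive real part there. The same holds for large $\sigma\in\overline{\mathbb C}_+$, because $36+18<60$.

Follow $\arg W$ from the value $0$ at a large positive point, along a quarter circle, and down the axis. At $5i$ it lies in $(-2\pi,-\pi/2)$. Thus $\omega+\arg W(i\omega)$ lies in $(-\pi/2,3\pi/2)$ at $\omega=5$. Its cosine is positive on $[0,5]$, so it stays in $(-\pi/2,\pi/2)$, and $\arg W(0)=0$. Conjugate symmetry and the argument principle prove the claim.

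*Every small nonzero perturbation $p(\sigma)=p_0+p_1e^{-\sigma}+p_3e^{-3\sigma}$ creates a zero of $g_0+p$ in $\mathbb C_+$.* Suppose this fails along a sequence $p\to0$. Let $\zeta_1,\dots,\zeta_4$ be the zeros near the origin, and let $\epsilon_k$ be the Taylor coefficients of $p/W$. Weierstrass preparation gives
$$\prod(\sigma-\zeta_\ell)=\sigma^4+\epsilon_3\sigma^3+\epsilon_2\sigma^2+\epsilon_1\sigma+\epsilon_0+O(|p|^2),$$
coefficient by coefficient. Since $\operatorname{Re}\zeta_\ell\le0$ and $\sum\zeta_\ell=O(|p|)$, each $\operatorname{Re}\zeta_\ell$ is $O(|p|)$. Since $\sum\zeta_\ell^2=O(|p|)$, each $\zeta_\ell$ is $O(|p|^{1/2})$. It follows that
$$\epsilon_0,\epsilon_1=o(|p|),\qquad \epsilon_2=\tfrac12\sum(\operatorname{Im}\zeta_\ell)^2+o(|p|),\qquad \operatorname{Re}\epsilon_3\ge-o(|p|).$$
A limit $p^*$ of $p/|p|$ therefore has $\epsilon_0=\epsilon_1=0$, $\epsilon_2\ge0$ and $\operatorname{Re}\epsilon_3\ge0$. The first two equations make $p^*$ a nonzero multiple of $2-3e^{-\sigma}+e^{-3\sigma}=3\sigma^2-4\sigma^3+\cdots$. Hence $\epsilon_2>0$ and
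$$\epsilon_3/\epsilon_2=\tfrac{73}{55}-\tfrac43=-\tfrac1{165}<0,$$
a contradiction.

Fix a small sphere $|p|=r$. By compactness, for all small $\eta$ each $g_0+p$ on this sphere has a zero with real part greater than $\eta$. The functions $(g_0+p)(\sigma+\eta)/60$ with $|p|\le r$ give the lemma for $c=c^\eta$. Both properties persist for nearby $c$, by Hurwitz's theorem, compactness and $|c_1|+|c_3|<1$. ∎

### 5.2 Sufficient condition

Let $(\delta,\xi,T)\in\mathbb R^5\times\mathbb R^{n-6}\times\mathbb R$ be linear coordinates on the delay space, in which every system of $\mathcal P$ has the form
$$f=Q_0(s,\delta,\xi)+Q_1(s,\delta,\xi)e^{-sT}+Q_3(s,\delta,\xi)e^{-3sT}.$$
Let $\delta^*=(2\pi,\dots,2\pi)$, and let $\Xi\ni0$ be a compact convex set of values of $\xi$. Assume that $\tau\in\mathcal T$ for $\delta$ near $\delta^*$, $\xi\in\Xi$ and large $T$. Assume also that the $Q_k$ involve only non-negative delays when $\xi=0$ and $\delta$ is near $\delta^*$.

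Let $\Xi'$ be the boundary of $\Xi$ relative to the values of $\xi$ allowed in $\mathcal T$. For $n=6$, $\Xi$ is a point and $\Xi'$ is empty. Consider the following conditions on a system $P^0$.

- **(C1)** For each $\xi\in\Xi$, the map $(\omega,\delta)\mapsto(Q_k(i\omega,\delta,\xi))_k\in\mathbb C^3$ vanishes at $(1,\delta^*)$ and has an invertible differential there. At this point $Q_0'\neq0$ and $(Q_1'/Q_0',Q_3'/Q_0')\in\mathcal C$.
- **(C2)** At $(\delta,\xi)=(\delta^*,0)$, $|Q_0+Q_1z+Q_3z^3|\ge\gamma|s^2+1|(1+|s|)^{m-2}$ for $s\in\overline{\mathbb C}_+$ and $|z|\le1$.
- **(C3)** For $(P,\delta)$ near $(P^0,\delta^*)$, $\xi\in\Xi'$ and all large $T$, the system is unstable.

**Lemma 12.** *Under (C1)–(C3), every $P$ near $P^0$ has infinitely many bounded stability regions.*

*Proof.* Fix $P$ near $P^0$. By the implicit function theorem, the three $Q_k$ vanish at a point $(i\omega_*(\xi),\delta_*(\xi))$ depending continuously on $\xi\in\Xi$. The rest of (C1) persists at this point. Condition (C2) persists with $s^2+\omega_*^2$ in place of $s^2+1$. Indeed, the quotients $Q_k/(s^2+\omega_*^2)$ vary continuously on compact sets, and $s^m$ dominates for large $s$.

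For a large integer $N$, put $T_N=2\pi N/\omega_*(\xi)$. For bounded $(w,t)\in\mathbb R^5\times\mathbb R$, substitute
$$\delta=\delta_*+w/T_N,\qquad T=T_N+t,\qquad s=i\omega_*+(\sigma-i\omega_*t)/T_N .$$
Then $e^{-sT}\to e^{-\sigma}$. Locally uniformly in $(\sigma,w,t)$, and uniformly in $\xi$,
$$\frac{T_Nf}{Q_0'}\to g_{c,b}(\sigma),\qquad c_k=\frac{Q_k'}{Q_0'},\quad b_k=\frac{D_wQ_k-i\omega_*tQ_k'}{Q_0'}. \tag{11}$$
All derivatives here are taken at $(i\omega_*,\delta_*,\xi)$. By (C1), $(w,t)\mapsto b$ is a real-linear isomorphism.

Let $K_N\subset\mathcal T$ be the compact set given by $b\in\mathcal E$ and $\xi\in\Xi$. On its relative boundary, either $b\in\partial\mathcal E$ or $\xi\in\Xi'$. For large $N$, this boundary is unstable by Lemma 11, (11) and (C3).

Now take the point with $b=b^*$ and $\xi=0$. For $s\in\overline{\mathbb C}_+$, (C2) gives
$$|f|\ge\gamma|s^2+\omega_*^2|(1+|s|)^{m-2}-C(1+|s|)^m/N .$$
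Any zero in $\overline{\mathbb C}_+$ is thus within $O(1/N)$ of $\pm i\omega_*$. By (11) and Lemma 11, there are none for large $N$. So $K_N$ contains an entire stability region. The sets $K_N$ tend to infinity, which proves the lemma. ∎

### 5.3 Proof of Theorem 10(a)

For $n=6$, take $\tau=(\delta_1,\dots,\delta_5,T)$ and
$$\begin{aligned}
Q_0&=(s^2+1)(s+1)^2+\varepsilon s(e^{-s\delta_1}-1),\\
Q_1&=2c_1^\eta s(s^2+1)+\varepsilon(e^{-s\delta_2}-1)+\varepsilon s(e^{-s\delta_3}-1),\\
Q_3&=2c_3^\eta s(s^2+1)+\varepsilon(e^{-s\delta_4}-1)+\varepsilon s(e^{-s\delta_5}-1),
\end{aligned} \tag{12}$$
with $\varepsilon>0$ small. Let $\mathcal A$ consist of the eight exponents that occur in $f$.

All three functions vanish at $(i,\delta^*)$, and the ratios in (C1) are $c^\eta+O(\varepsilon)$. The differential is block triangular:

- The derivatives of $Q_0$ in $\omega$ and $\delta_1$ are $-4i+O(\varepsilon)$ and $\varepsilon$.
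- The derivatives of $Q_1$ in $\delta_2,\delta_3$ are $-i\varepsilon$ and $\varepsilon$.
- The derivatives of $Q_3$ in $\delta_4,\delta_5$ are $-i\varepsilon$ and $\varepsilon$.

This proves (C1). Condition (C2) holds because $|2s/(s+1)^2|\le1$ in $\overline{\mathbb C}_+$, $|c_1^\eta|+|c_3^\eta|<9/10$, and $(e^{-2\pi s}-1)/(s^2+1)$ is bounded there. Condition (C3) is void. Multiplication by $(s+1)^{m-4}$ gives any order $m\ge4$.

For $n>6$, let $\xi=(\tau_7,\dots,\tau_n)$, $S=\tau_7+\dots+\tau_n$ and $\Xi=\{\xi\ge0:S\le1\}$. Multiply (12) by $(s+1)^{m-5}(s+2e^{-sS})$. Let $\mathcal A$ consist of the resulting exponents together with $e_7,\dots,e_n$.

The new factor does not vanish at $s=i$, and it has no zeros in $\overline{\mathbb C}_+$ when $\xi=0$. So (C1) and (C2) remain true. On $\Xi'=\{S=1\}$, $Q_0$ contains the factor $s+2e^{-s}$, which has a zero in $\mathbb C_+$ because $2>\pi/2$. Since $f\to Q_0$ in $\mathbb C_+$ as $T\to\infty$, Hurwitz's theorem gives (C3). Lemma 12 concludes the proof. ∎

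### 5.4 Application to additive TDS: proof of Theorem 10(b)

Use the coordinates
$$\tau=(\delta_1,\ T,\ T+\delta_2,\ T+\delta_3,\ 3T+\xi,\ 3T+\xi+\delta_4,\ 3T+\xi+\delta_5),$$
and let $\Xi=[-\pi/M,\pi/M]$ with $M$ large. Define
$$B(s)=\frac15\Big(6-\frac{2s}{(s+1)^2}\Big)\frac{M^2}{s+M^2},\qquad V(s)=(s^2+1)(s+1)^{m-5}(s+M^2)^3 .$$
The function $2s/(s+1)^2$ maps $\overline{\mathbb C}_+$ into the disc with diameter $[0,1]$, so $|B|\le6/5$ there. As $M\to\infty$, $B(i)\to1$ and $B(iM)\to6/5$.

In (12), replace the three terms that do not contain $\varepsilon$ by $V$, $c_1^\eta VB$ and $c_3^\eta VB^3$. These are polynomials for $m\ge11$, and only the first has degree $m$. Multiply the whole of $Q_3$ by $e^{-s\xi}$. If $V'(i)$ is purely imaginary, replace the factor $\varepsilon s$ in $Q_0$ by $\varepsilon$. The resulting system is additive.

Choose $\eta$ small, then $M$ large, then $\varepsilon$ small. Condition (C1) follows as before.

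The polynomial $1+\frac35z-\frac3{10}z^3$ has one real zero, in $(1.9,2)$. Its two other zeros are conjugate, with squared modulus greater than $5/3$. Hence $1+c_1^\eta Bz+c_3^\eta B^3z^3$ is bounded away from zero for $s\in\overline{\mathbb C}_+$ and $|z|\le1$. This gives (C2).

For $\xi=\pm\pi/M$ and $s=iM$, the polynomial $(Q_0+Q_1z+Q_3z^3)/V$ is close to $1+0.72z+0.5184z^3$, which has a zero in $(-1,0)$. It therefore has a zero with $0<|z|<1$, also for nearby $(P,\delta)$. Choose $\omega_T\to M$ with $\omega_TT\in2\pi\mathbb Z$. Then
$$f(i\omega_T+\zeta/T)\to\sum_kQ_k(iM)e^{-k\zeta},$$
and the limit has a zero in $\mathbb C_+$. Hurwitz's theorem gives (C3), and Lemma 12 applies. ∎

**Remark 13.** By Corollary 3, the maximal margins of these regions tend to zero. An individual region may move or disappear under a small perturbation of the coefficients. What persists is that there are infinitely many.

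## 6. Conclusions and discussions

For every order $m\ge6$, generic finiteness of the number of stability regions holds for all delay structures (1) if and only if there are at most five delays. In that range, a generic system has all its regions represented in one bounded box. From six delays on, there are open sets of systems for which no bounded search finds every region. For any number of delays, only finitely many regions reach a prescribed positive margin.

Several points are not settled here. The size of the box in Theorem 5 comes from a compactness argument and is not explicit. The theorem does not cover $m\le5$ when $3\le n\le5$, or $m=1$. Genericity refers to the coefficients of (1), and families given by state-space matrices would need their own rank computations. For additive systems of order at least eleven, generic finiteness holds up to five delays and fails at seven; the case of six remains open.

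## References

Bierstone, E., and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 5–42.

Burke, J. V., and Overton, M. L. (2001). Variational analysis of the abscissa mapping for polynomials. *SIAM Journal on Control and Optimization*, 39, 1651–1676.

Cooke, K. L., and van den Driessche, P. (1986). On zeroes of some transcendental equations. *Funkcialaj Ekvacioj*, 29, 77–90.

Gu, K., and Naghnaeian, M. (2011). Stability crossing set for systems with three delays. *IEEE Transactions on Automatic Control*, 56, 11–26.

Gu, K., Niculescu, S.-I., and Chen, J. (2005). On stability crossing curves for general systems with two delays. *Journal of Mathematical Analysis and Applications*, 311, 231–253.

Hale, J. K., and Huang, W. (1993). Global geometry of the stable regions for two delay differential equations. *Journal of Mathematical Analysis and Applications*, 178, 344–362.

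Li, X.-G., Niculescu, S.-I., and Çela, A. (2015). *Analytic Curve Frequency-Sweeping Stability Tests for Systems with Commensurate Delays*. Springer.

Mazanti, G., Boussaada, I., and Niculescu, S.-I. (2021). Multiplicity-induced-dominancy for delay-differential equations of retarded type. *Journal of Differential Equations*, 286, 84–118.

Michiels, W., and Niculescu, S.-I. (2007). Characterization of delay-independent stability and delay interference phenomena. *SIAM Journal on Control and Optimization*, 45, 2138–2155.

Ruschel, S., and Yanchuk, S. (2021). The spectrum of delay differential equations with multiple hierarchical large delays. *Discrete and Continuous Dynamical Systems, Series S*, 14. arXiv:1902.00404.

Turkulov, V., Rapaić, M. R., and Malti, R. (2021). Stability analysis of time-delay systems in the parametric space. arXiv:2103.15629.

Yanchuk, S., Wolfrum, M., Pereira, T., and Turaev, D. (2022). Absolute stability and absolute hyperbolicity in systems with discrete time-delays. *Journal of Differential Equations*, 318. arXiv:2103.11670.
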